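# Tight Bounds on the Size of Stacked SVM Ensembles for Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many support vector machines, each trained on a random subsample of mean size $m$, must be combined to replace one machine trained on all $\ell$ examples, when the combination may be learned. Suppose that the kernel is bounded by 1, the cost parameter is at least 3, and the data are separable with radius-to-margin ratio at most $B$, where $B\ge\sqrt2$. We show that the best combination of $T$ machines has worst-case error of order

$$\frac1\ell+\frac{T^{-1/\kappa}}{m},\qquad \kappa=\Big\lfloor \frac{(B-1)^2}{4}\Big\rfloor+1 .$$

The worst case is over kernels and distributions, the constants depend on $B$ and on the confidence, and the lower bound requires $m\ge\max\{B^2,36\ln(16T)\}$. Nonnegative coefficients attain this rate, and no function of the machines' outputs improves on it. In this range, order $(\ell/m)^\kappa$ machines are necessary and sufficient to match the single machine up to a constant factor, so $\ell/m$ machines suffice exactly when $B<3$. For hard-margin machines and known $B$ we also give explicit coefficients, favoring the machines of *smallest* margin, that attain the rate with $B^2$ in place of $\kappa$.

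## 1. Introduction

Support vector machines (SVM) (Vapnik, 1998) are expensive to train on large data sets. Bagging (Breiman, 1996) and stacking (Wolpert, 1992) suggest training many small machines instead. Evgeniou, Pérez-Breva, Pontil and Poggio (2000) proved leave-one-out bounds for such ensembles with fixed coefficients. They also reported that when the coefficients are learned by a second layer, subsamples of 1% of the data lose no accuracy, and they attributed this to the second layer seeing all the data. But a second layer can use only what the first layer has kept. In this paper we ask how many machines it takes to keep enough.

Let $K$ be a kernel with feature map $\phi$ into a separable Hilbert space. We write $z=y\phi(x)$ for an example $(x,y)$, so that $yf(x)=\langle f,z\rangle$. The SVM trained on the examples indexed by $I$ is

$$f_I=\arg\min_f\ \tfrac12\|f\|^2+C\sum_{i\in I}\xi_i,\qquad \xi_i=(1-\langle f,z_i\rangle)_+ . \tag{1}$$

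It has the form $f_I=\sum_i\alpha_iz_i$ with dual coefficients $0\le\alpha_i\le C$. The hard-margin machine is the case $C=\infty$, where $\xi_i=0$ and we set $C\xi_i=0$. Any threshold is included in the kernel unless we say otherwise.

We call a distribution $P$ **$B$-separable** if there is an $f^*$ with $\|f^*\|\le B$ such that, almost surely, $\|z\|\le1$ and $\langle f^*,z\rangle\ge1$. Thus $B$ bounds the usual ratio $D/\rho$ of radius to margin.

The training set is $\ell$ independent examples from $P$. Each of the subsamples $I_1,\dots,I_T$ contains each index independently with probability $p=m/\ell$, and $f^{(t)}=f_{I_t}$. Throughout,

$$\kappa=\Big\lfloor \frac{(B-1)^2}{4}\Big\rfloor+1,\qquad \varepsilon^*=\frac1\ell+\frac{T^{-1/\kappa}}m . \tag{2}$$

A single hard-margin machine has error $O((B^2+\log(1/\eta))/\ell)$ with probability $1-\eta$ (Hanneke & Kontorovich, 2026). For ensembles, the closest results we know are the following.

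- Stability bounds cover fixed coefficients (Evgeniou, Pontil & Elisseeff, 2004) and learned ones (Arsov et al., 2019). They do not say how small the error becomes as $T$ grows.
- Eaton et al. (2026) study stacks of independent models, and point out that for general base models nothing can be said about when the error approaches its limit.
- Averaging recovers the full-sample rate in kernel ridge regression when the parts are not too small (Zhang et al., 2015).
- Calafiore (2017) solves small random convex programs repeatedly and keeps one solution. His bounds depend on the dimension.
- Boosting in few rounds needs exponentially many calls to an adversarial weak learner (Karbasi & Larsen, 2024; Lyu et al., 2024). Our learner is the SVM itself.

We know of no earlier determination of the rate for stacked SVMs. We first show that a combination with error $O(\varepsilon^*)$ exists, and then that no second layer does better. We next show how to learn the combination from a validation set, and how to obtain a weaker exponent from the margins alone. Finally we compare ensembles with single machines.

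## 2. Generalization Performance of the Best Combination

Write $\mathrm{err}(F)=P(yF(x)\le0)$ for the error and $H(F)=E(1-yF(x))_+$ for the hinge risk, so that $\mathrm{err}\le H$. We start by recalling some known facts. The first is due to Jaakkola and Haussler (1999).

**Lemma 2.1** *Let $f$ solve (1), and let $f_i$ be the solution after example $i$ is removed. Then $\langle f_i,z_i\rangle\ge\langle f,z_i\rangle-\alpha_i\|z_i\|^2$.*

The optimality conditions of (1) are $\alpha_i\langle f,z_i\rangle=\alpha_i(1-\xi_i)$ and $\alpha_i\xi_i=C\xi_i$. Summing them gives

$$\sum_i\alpha_i=\|f\|^2+C\sum_i\xi_i . \tag{3}$$

For $B$-separable data we also have $\sum_i\alpha_i\le\langle f,f^*\rangle$. Therefore

$$\|f\|\le B,\qquad \sum_i\alpha_i\le B^2,\qquad \big\|f-\tfrac12f^*\big\|^2\le \frac{B^2}4-C\sum_i\xi_i . \tag{4}$$

Balls like the last one are used in safe screening (Ogawa et al., 2013).

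For $C\ge1$, lemma 2.1 bounds the sum of the leave-one-out hinge losses by $\sum_i(\xi_i+\alpha_i)\le2B^2$. A machine trained on $n$ examples thus has expected hinge risk at most $2B^2/(n+1)$. Since $E[1/(|I_1|+1)]\le1/m$,

$$E\,H(f^{(1)})\le 2B^2/m. \tag{5}$$

We now show how much a combination gains over (5).

**Theorem 2.1** *Let $P$ be $B$-separable, $3\le C\le\infty$ and $0<\eta<1$. There is a constant $A$, depending only on $B$ and $\eta$, with the following property. With probability at least $1-\eta$ there are coefficients $c_t\ge0$ such that $F=\sum_tc_tf^{(t)}$ satisfies*

$$\|F\|\le A,\qquad \mathrm{err}(F)\le H(F)\le A\,\varepsilon^* .$$

Here the coefficients may depend on $P$; section 4 learns a combination from data. The proof rests on two lemmas. The first explains the value of $\kappa$: an SVM that sees $\kappa$ examples from a subpopulation has positive expected margin on that subpopulation, whatever else it is trained on. Put

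$$\delta=\frac{2\sqrt\kappa+1-B}{2\sqrt\kappa+2},$$

which lies in $(0,1)$ by (2).

**Lemma 2.2** *Let $C\ge3$. Let a distribution $Q$ and a fixed finite sample both be supported on $\{z:\|z\|\le1,\ \langle f^*,z\rangle\ge1\}$, where $\|f^*\|\le B$. Let $f$ be the SVM trained on the fixed sample together with $\kappa$ independent examples from $Q$. Then $\langle Ef,\mu_Q\rangle\ge\delta$, where $\mu_Q=E_Qz$.*

**Proof:** Write $\mu=\mu_Q$ and $s=\langle Ef,\mu\rangle$. Let $\bar z$ be the mean of the $\kappa$ random examples, and let $\xi$ be the expectation of their mean slack. Define

$$\zeta=\sqrt\kappa\,(\bar z-\mu)-\mu .$$

Then $E\zeta=-\mu$ and $E\|\zeta\|^2=E_Q\|z-\mu\|^2+\|\mu\|^2\le1$. Since $E\langle f,\bar z\rangle\ge1-\xi$ and $\langle f^*,\mu\rangle\ge1$,

$$E\big\langle f-\tfrac12f^*,\zeta\big\rangle\ \ge\ \sqrt\kappa\,(1-\xi-s)-s+\tfrac12 .$$

On the other hand, the Cauchy–Schwarz inequality and (4) give

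$$E\big\langle f-\tfrac12f^*,\zeta\big\rangle\le\sqrt{\frac{B^2}4-C\kappa\xi}\ \le\ \frac B2-\frac{C\kappa\xi}B\ \le\ \frac B2-\sqrt\kappa\,\xi .$$

The last step uses $B<2\sqrt\kappa+1\le C\sqrt\kappa$. Comparing the two bounds, the terms in $\xi$ cancel and $(\sqrt\kappa+1)s\ge\sqrt\kappa-(B-1)/2$. □

The second lemma says that an ordinary ensemble can be reweighted to imitate the machine of lemma 2.2. Let $\mathcal K$ be the random closed convex cone generated by $f^{(1)},\dots,f^{(T)}$.

**Lemma 2.3** *Under the assumptions of theorem 2.1, let $\ell\ge\kappa$ and $p\le r\le1$, and let $Q$ have density $q\le1/\varepsilon$ with respect to $P$. There is a deterministic vector $u$ with $\|u\|\le B$, $\langle u,\mu_Q\rangle\ge\delta$ and*

$$E\,\mathrm{dist}(u,\mathcal K)^2\le B^2\left[\frac1T\Big(1+\frac{\kappa}{\varepsilon m}\Big)^\kappa+r\Big(1+\frac\kappa{\varepsilon r\ell}\Big)^\kappa\right]. \tag{6}$$

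**Proof:** Let $Z$ denote the training set. For a set of indices $R$ put

$$h_r(R)=r^{-\kappa}\binom\ell\kappa^{-1}\sum_{J\subseteq R,\ |J|=\kappa}\ \prod_{j\in J}q(z_j).$$

Suppose $R$ contains each index independently with probability $r$. The variables $X_i=1\{i\in R\}\,q(z_i)/r$ are independent, with mean 1 and second moment $v\in[1,1/(\varepsilon r)]$. The weight $h_r(R)$ is the average of $\prod_{j\in J}X_j$ over all $\kappa$-sets $J$. Hence $Eh_r(R)=1$. For a fixed $\kappa$-set $J$ and a uniformly random one $J'$,

$$Eh_r(R)^2=E\,v^{|J\cap J'|}=\sum_{S\subseteq J}(v-1)^{|S|}\Pr(S\subseteq J')\le\Big(1+\frac{\kappa}{\varepsilon r\ell}\Big)^\kappa, \tag{7}$$

because $\Pr(S\subseteq J')\le(\kappa/\ell)^{|S|}$.

Let $I$ be distributed as $I_1$, and set

$$u=E[h_p(I)f_I],\qquad \hat u=\frac1T\sum_th_p(I_t)f^{(t)}\in\mathcal K .$$

By (4), $\|u\|\le B$. For each $J$, the factor $p^{-\kappa}1\{J\subseteq I\}\prod_{j\in J}q(z_j)$ is a probability density. It forces $J\subseteq I$ and makes the examples in $J$ independent draws from $Q$, independent of the rest. Lemma 2.2, applied conditionally on the rest, gives $\langle u,\mu_Q\rangle\ge\delta$.

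It remains to bound $E\|\hat u-u\|^2$. With $g=E[h_p(I)f_I\mid Z]$, this equals $E\|\hat u-g\|^2+E\|g-u\|^2$. Given $Z$ the subsamples are independent, so the first term is at most $B^2Eh_p(I)^2/T$. By (7) this is bounded by the first term of (6).

For the second term, draw $I$ in two steps: draw $R$ at rate $r$, then keep each of its elements with probability $p/r$. The function $g_R=E[h_p(I)f_I\mid Z,R]$ depends only on the examples in $R$. It satisfies $\|g_R\|\le Bh_r(R)$ and $g=E_Rg_R$. Let $g_R=\sum_Sg_{R,S}$ be its orthogonal (Hoeffding) decomposition as a function of $Z$, so that $g_{R,S}=0$ unless $S\subseteq R$. By Cauchy–Schwarz in $R$,

$$E\|g-u\|^2=\sum_{S\ne\emptyset}E_Z\|E_R\,g_{R,S}\|^2\le\sum_{S\neq\emptyset}r^{|S|}E\|g_{R,S}\|^2\le r\,E\|g_R\|^2 .$$

Another use of (7) finishes the proof. □

The last step is the variance-drop inequality of Hoeffding (1948), in the form used by Madiman and Barron (2007). We now handle all subpopulations at once by a minimax argument of the kind familiar from boosting (Impagliazzo, 1995; Freund & Schapire, 1996).

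**Proof of theorem 2.1:** Put $a=20B^2\kappa^2/(\eta\delta^2)$ and $\varepsilon=a\varepsilon^*$. If $\varepsilon>1$, take $F=0$. If $\varepsilon>\kappa^2/m$, take $F=f^{(1)}$; by (5) and Markov's inequality, $H(F)\le2B^2\varepsilon/\eta$ with probability at least $1-\eta$.

Otherwise $\kappa^2/\ell\le\varepsilon\le\min\{1,\kappa^2/m\}$. So $\ell\ge\kappa$, and $r=\kappa^2/(\varepsilon\ell)$ lies in $[p,1]$. We have

$$1+\frac\kappa{\varepsilon m}\le\frac{2\kappa^2}{\varepsilon m}\le\frac{2\kappa^2}aT^{1/\kappa},\qquad r\Big(1+\frac{\kappa}{\varepsilon r\ell}\Big)^\kappa\le er\le\frac{e\kappa^2}a .$$

Since $2\kappa^2\le a$, the right side of (6) is at most $5B^2\kappa^2/a=\eta\delta^2/4$. Define

$$U=\{u:\ \|u\|\le B,\ \ E\,\mathrm{dist}(u,\mathcal K)^2\le\eta\delta^2/4\},\qquad M=\{\mu_Q:\ dQ/dP\le1/\varepsilon\}.$$

Distance to a convex set is convex and Lipschitz. Thus $U$ is convex, closed and bounded, and hence weakly compact. The set $M$ is convex. By lemma 2.3 and Sion's minimax theorem,

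$$\max_{u\in U}\inf_{\mu\in M}\langle u,\mu\rangle=\inf_{\mu\in M}\max_{u\in U}\langle u,\mu\rangle\ge\delta .$$

Let $u$ attain the maximum. Then $P(\langle u,z\rangle<\delta)<\varepsilon$. Otherwise, conditioning $P$ on this event would give a $\mu\in M$ with $\langle u,\mu\rangle<\delta$.

Let $w$ be the projection of $u$ onto the cone $\mathcal K$, so that $\|w\|\le B$. By Markov's inequality, $\|u-w\|\le\delta/2$ with probability at least $1-\eta$. In that case $F=2w/\delta$ has $\langle F,z\rangle\ge1$ whenever $\langle u,z\rangle\ge\delta$. Hence $\|F\|\le2B/\delta$ and $H(F)\le(1+2B/\delta)\,\varepsilon$. □

## 3. Worst-Case Examples

We now show that the exponent $1/\kappa$ cannot be improved. A *second layer* is any classifier of the form $x\mapsto\Psi(f^{(1)}(x),\dots,f^{(T)}(x))$. The function $\Psi$ may be nonlinear, and may be chosen with full knowledge of $P$, the data and the machines.

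**Theorem 3.1** *Let $B\ge\sqrt2$ and $\ell\ge m\ge\max\{B^2,36\ln(16T)\}$. There is a $B$-separable distribution for the linear kernel on $\mathbb R^{2\ell+2}$ with the following property. For every $C\ge3B^2/m$, and in particular every $C\ge3$, with probability at least $1/2$ every second layer has error at least*

$$\frac\kappa{90}\Big(\frac1\ell+\frac{T^{-1/\kappa}}m\Big). \tag{8}$$

*The same holds if the machines have an unregularized threshold $b$.*

Our examples consist of a few frequent points and a rare subpopulation. We choose the mass of the latter so that no machine sees much of it.

**Lemma 3.1** *Let $k\le m$ be a positive integer, let $m\ge36\ln(16T)$, and put*

$$\pi=\frac k{4e}\max\Big\{\frac1\ell,\frac{T^{-1/k}}m\Big\}.$$

*Let $P$ give mass $\pi$ to a set of rare examples and divide the rest equally among at most four frequent examples. With probability at least $1/2$, every subsample contains at most $k-1$ rare examples and at least $m/10$ copies of each frequent one.*

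**Proof:** If the maximum is $1/\ell$, the whole training set contains $k$ or more rare examples with probability at most $(e\ell\pi/k)^k=4^{-k}$. Otherwise, some subsample does so with probability at most $T(em\pi/k)^k=4^{-k}$.

Since $\pi<0.1$, the number of copies of a frequent example in a subsample is binomial with mean at least $0.225m$. By Chernoff's bound it is below $m/10$ with probability at most $e^{-m/36}\le1/(16T)$. There are at most $4T$ such counts. □

We work on the event of lemma 3.1. It is then enough to show that the error is at least $\pi/4$, since $\pi/4\ge\frac k{90}(1/\ell+T^{-1/k}/m)$. Let $\mathbf e_0,\mathbf e_*,\mathbf e_1,\dots,\mathbf e_{2\ell}$ be an orthonormal basis.

**Proof of theorem 3.1:** Take $k=\kappa$, which is at most $B^2\le m$. We specify the law of $z$, let $y$ be an independent uniform sign, and set $x=yz$.

If $B<3$ then $\kappa=1$. Let $z=\mathbf e_0$ be frequent and $z=\mathbf e_*$ rare, with $f^*=\mathbf e_0+\mathbf e_*$. No machine sees a rare example, so none distinguishes $\mathbf e_*$ from $-\mathbf e_*$. The error is at least $\pi/2$.

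Now let $B\ge3$, and put

$$\Lambda=\frac{B(B-1)}4,\qquad \nu=\frac{\mathbf e_0}{\sqrt\Lambda},\qquad \mu=\frac{\mathbf e_*}{\sqrt B},\qquad \tau^2=1-\frac1B .$$

The frequent values of $z$ are $\nu$ and $\nu-\mu$, which gives four frequent examples. The rare values are the unit vectors $\mu+\tau\mathbf e_j$, with $j$ uniform in $\{1,\dots,2\ell\}$. We have $\|\nu\|^2\le\|\nu-\mu\|^2=(B+3)/(B(B-1))\le1$. The vector $f^*=2\Lambda\nu+B\mu$ has squared norm $4\Lambda+B=B^2$, and its margins on the three kinds of example are $2$, $1$ and $1$. So $P$ is $B$-separable.

Consider a subsample with $n_j$ examples of rare type $j$. Put $\beta_j=\min\{n_jC,\tau^{-2}\}$ if $n_j>0$, and $\beta_j=0$ otherwise. Then

$$\beta:=\sum_j\beta_j\le\frac{\kappa-1}{\tau^2}\le\frac{(B-1)^2}{4\tau^2}=\Lambda .$$

Spread total coefficient $\beta_j$ evenly over the examples of type $j$. Give total $\beta$ to the copies of $\nu-\mu$ and total $\Lambda-\beta$ to the copies of $\nu$. This is feasible, because the copies of any one frequent example can carry $Cm/10\ge0.3B^2>\Lambda$. The resulting vector is

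$$f=\Lambda\nu+\tau\sum_j\beta_j\mathbf e_j .$$

Its margin on the frequent examples is exactly 1. Its margin on a type $j$ in the subsample is $\tau^2\beta_j\le1$, with equality unless all coefficients of that type equal $C$. These are the optimality conditions, so $f$ is the SVM.

With a free threshold we also need $\sum_iy_i\alpha_i=0$. The rare examples contribute at most $\beta\le\Lambda$ in absolute value. The frequent total $\Lambda$ can be divided between the two labels to cancel this. So $f$ is again the unique optimal weight vector.

No machine therefore has any component along $\mu$. At least half of the types $j$ are absent from the training set. For each such $j$, every machine gives the same output at the two points $\pm(\mu+\tau\mathbf e_j)$. These points are equally likely and have opposite labels, so every second layer has error at least $\pi/4$. □

Notice that the machines do see rare examples. With fewer than $\kappa$ of them, it is cheaper to fit each in its own direction $\mathbf e_j$ than to use the direction $\mu$ that they share.

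The experiments of Evgeniou et al. (2000) used Gaussian kernels. A similar obstruction holds there, with a smaller constant in the exponent.

**Theorem 3.2** *Let $B$ exceed a sufficiently large absolute constant. For machines without a free threshold, theorem 3.1 holds for the Gaussian kernel of any width, with $k=\lceil B^2/4000\rceil$ in place of $\kappa$ in (8).*

**Proof:** After rescaling, $K(x,x')=e^{-\|x-x'\|^2/2}$. Define $s,d>0$ by $e^{-s^2/2}=1/2$ and $d^2=6/B$. The frequent examples are $(d\mathbf e_0,+1)$ and $(2d\mathbf e_0,-1)$. The rare ones are $(s\mathbf e_*,+1)$, of mass $\pi/2$, and $(s\mathbf e_j,-1)$ for $1\le j\le2\ell$, each of mass $\pi/(4\ell)$.

We use two families of functions.

- For $j\in\{*,1,\dots,2\ell\}$ let $\psi_j=K(s\mathbf e_j,\cdot)-\frac12K(0,\cdot)$. It vanishes on the hyperplane $x\perp\mathbf e_j$ and equals $3/4$ at $s\mathbf e_j$. So the $\psi_j$ are orthogonal, with squared norm $3/4$.
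- With $t=\langle x,\mathbf e_0\rangle/d$, the function $(a_0+a_1t+a_2t^2)e^{-\|x\|^2/2}$ has squared norm $a_0^2+a_1^2/d^2+2a_2^2/d^4$, by the Taylor expansion of $K$.

For large $B$, the function $f^*=(-2+8t-4t^2)e^{-\|x\|^2/2}+\frac83\psi_*$ has margin at least 1 on every example. Also $\|f^*\|^2=\frac89B^2+O(B)\le B^2$. So $P$ is $B$-separable.

Take a subsample, delete its copies of $(s\mathbf e_*,+1)$, and let $f$ be the SVM on what remains. Compare $f$ with

$$(6-4t)e^{-\|x\|^2/2}-\tfrac{16}3\sum_j\psi_j ,$$

where the sum is over the remaining rare types. This function has zero slack. Its norm is at most $O(\sqrt B)+\frac{16}3\sqrt{3(k-1)/4}$, which is below $B/12$ for large $B$. Hence $\|f\|\le B/12$, and the slack of $f$ at either frequent example is at most $(B^2/288)/(Cm/10)<1/80$.

The second derivative of $\phi$ along $\mathbf e_0$ has norm $\sqrt3$. Therefore

$$f(0)\ge2f(d\mathbf e_0)-f(2d\mathbf e_0)-\sqrt3\,d^2\|f\|\ge3-\tfrac3{80}-\tfrac{\sqrt3}2>2 .$$

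All support vectors of $f$ are orthogonal to $\mathbf e_*$, so $f(s\mathbf e_*)=f(0)/2>1$. The deleted examples thus have zero loss at $f$, and $f$ is also the SVM of the whole subsample.

In the same way, $f(s\mathbf e_j)=f(0)/2$ for every $j$ absent from the training set. A second layer must therefore give one answer to positive examples of mass $\pi/2$ and to negative examples of mass at least $\pi/4$. □

## 4. Validation Set for Learning the Coefficients

The rate of theorem 2.1 can be attained without knowing $P$. Let

$$\Gamma_{st}=\langle f^{(s)},f^{(t)}\rangle=\sum_i\alpha_i^{(s)}y_if^{(t)}(x_i)$$

be the Gram matrix of the machines. Given $n$ independent validation examples $(x_i',y_i')$, choose $c\in\mathbb R^T$ to minimize

$$\tfrac12c^\top\Gamma c+\sum_{i=1}^n\Big(1-y_i'\sum_tc_tf^{(t)}(x_i')\Big)_+ ,$$

and put $\hat F=\sum_tc_tf^{(t)}$. This is a linear SVM on the outputs, as in Evgeniou et al. (2000). It differs from theirs in using the metric $\Gamma$ and separate data.

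**Theorem 4.1** *Under the assumptions of theorem 2.1, with probability at least $1-\eta$ over the first layer, the expected error of $\hat F$ over the validation set is at most $A^2/(n+1)+2A\varepsilon^*$.*

**Proof:** Fix a first layer for which the $F$ of theorem 2.1 exists. The second layer is machine (1) with $C=1$, applied to the projections of the examples onto the span of the $f^{(t)}$. These projections have norm at most 1.

Train this machine on $n+1$ examples. A point with $\alpha_i<1$ has margin at least 1, so by lemma 2.1 it is not a leave-one-out error. The number of such errors is thus at most $\sum_i\alpha_i$. By (3) this is at most twice the optimal objective, and hence at most $\|F\|^2+2\sum_i(1-y_i'F(x_i'))_+$. Take expectations and divide by $n+1$. □

With $n=\ell$ the bound is $(A^2+2A)\varepsilon^*$. Holding out half of the data therefore attains the optimal order.

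## 5. Ensembles Weighted by Their Margins

The constant $A$ is large, and section 4 uses extra data. We now give coefficients that depend only on the margins $\rho_t=1/\|f^{(t)}\|$ of the machines. For $\lambda\ge1$ let

$$c_t=\frac{\lambda^{1/\rho_t^2}}{\sum_s\lambda^{1/\rho_s^2}},\qquad F=\sum_tc_tf^{(t)} . \tag{9}$$

The choice $\lambda=1$ is bagging. Larger $\lambda$ favors the machines with the *worst* margins, because these have seen the difficult examples. Weighting local solutions by a locally computed number has a precedent in determinantal averaging for Newton steps (Dereziński & Mahoney, 2019).

**Theorem 5.1** *Let $P$ be $B$-separable and $C=\infty$. The ensemble (9) satisfies*

$$E\,\mathrm{err}(F)\le\frac{B^2}\ell+\frac{B^2}{\lambda m}\Big(1+\frac{\lambda^{B^2}}T\Big).$$

*In particular, $\lambda=T^{1/B^2}$ gives $E\,\mathrm{err}(F)\le B^2/\ell+2B^2\,T^{-1/B^2}/m$.*

The proof is a leave-one-out argument. It uses the following standard consequence of duality (compare Vapnik, 1998).

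**Lemma 5.1** *Let $f^+$ and $f^-$ be the hard-margin machines trained with and without an example $z$, where $\|z\|\le1$. Let $\alpha$ be the coefficient of $z$ in $f^+$, and let $\Delta=\|f^+\|^2-\|f^-\|^2$. Then $1-\langle f^-,z\rangle\le\sqrt\Delta\le\alpha$.*

**Proof:** The vector $f^-$ has least norm in a convex set containing $f^+$, so $\Delta\ge\|f^+-f^-\|^2$. Also $\|f^+-f^-\|\ge\langle f^+-f^-,z\rangle\ge1-\langle f^-,z\rangle$. This gives the first inequality.

For the second, set the coefficient of $z$ to zero in the dual solution for $f^+$. The result is feasible for the smaller dual problem, and has value $\frac12\|f^+\|^2-\frac12\alpha^2\|z\|^2$. This is at most the optimal value $\frac12\|f^-\|^2$. □

**Proof of theorem 5.1:** Build the ensemble on $\ell+1$ examples at the same rate $p$, fixing one dual solution for each subset. Put $\bar\alpha_i=\sum_tc_t\alpha_i^{(t)}$. By (4), $\sum_i\bar\alpha_i\le B^2$.

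Fix $i$, and condition on everything except the independent bits $b_t=1\{i\in I_t\}$. This determines the ensemble built without example $i$, including its coefficients $c_t^-$. Let $\Delta_t$ and $a_t$ be the quantities $\Delta$ and $\alpha$ of lemma 5.1 for adding $z_i$ to $I_t\setminus\{i\}$. Put

$$d_t=c_t^-\lambda^{\Delta_t},\qquad W=\sum_td_t,\qquad \omega=\lambda^{B^2}/T .$$

All squared norms lie in $[0,B^2]$, so $d_t\le\omega$. By (9),

$$\bar\alpha_i=\frac{\sum_tb_td_ta_t}{\sum_sc_s^-\lambda^{b_s\Delta_s}} .$$

Given $b_t=1$, the denominator has mean at most $\omega+1+pW$. Jensen's inequality, applied to each term, gives

$$E_b\,\bar\alpha_i\ge\frac{p\sum_td_ta_t}{1+\omega+pW}.$$

Suppose that the ensemble built without example $i$ misclassifies it. Then lemma 5.1 gives $\sum_tc_t^-\sqrt{\Delta_t}\ge1$. By convexity, $\sum_tc_t^-\Delta_t\ge1$ and $W\ge\lambda$. Both $\lambda^\Delta$ and $\sqrt\Delta$ are nondecreasing in $\Delta$, so Chebyshev's sum inequality gives

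$$\sum_td_ta_t\ge\sum_tc_t^-\lambda^{\Delta_t}\sqrt{\Delta_t}\ge W\sum_tc_t^-\sqrt{\Delta_t}\ge W .$$

Thus $E_b\,\bar\alpha_i\ge p\lambda/(1+\omega+p\lambda)$ whenever $i$ is a leave-one-out error. That event has probability $E\,\mathrm{err}(F)$. Summing over $i$,

$$(\ell+1)\,E\,\mathrm{err}(F)\le B^2\Big(1+\frac{1+\omega}{p\lambda}\Big),$$

and the theorem follows since $p\ell=m$. □

Notice that the weights (9) act as if every subsample were $\lambda$ times larger, once $T\ge\lambda^{B^2}$. Moreover $B^2/9\le\kappa\le B^2$. So theorem 5.1 matches (8) up to absolute constants, both in the leading factor and in the exponent of $T$.

## 6. Stacked Ensembles versus Single Machines

A single SVM trained on all the data has worst-case error of order $1/\ell$ for fixed $B\ge\sqrt2$. Solving theorems 2.1 and 3.1 for $T$ answers the question of the introduction.

**Corollary 6.1** *Let $B\ge\sqrt2$, $C\ge3$ and $\ell\ge m\ge B^2$.*

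*(i) If $T\ge(\ell/m)^\kappa$, then for every $B$-separable distribution, with probability at least $1-\eta$, some nonnegative combination has error at most $2A/\ell$.*

*(ii) Suppose that for every kernel and every $B$-separable distribution, with probability greater than $1/2$, some second layer has error at most $L/\ell$. Then*

$$T\ge\min\Big\{\Big(\frac{\kappa}{90L}\cdot\frac\ell m\Big)^\kappa,\ \frac{e^{m/36}}{16}\Big\}.$$

*Table 1. Order of the number of machines needed in the worst case, when $m$ exceeds a sufficiently large multiple of $B^2\log\ell$.*

| Radius-to-margin ratio | Number of machines |
|---|---|
| $\sqrt2\le B<3$ | $\ell/m$ |
| $3\le B<1+2\sqrt2$ | $(\ell/m)^2$ |
| $1+2\sqrt2\le B<1+2\sqrt3$ | $(\ell/m)^3$ |
| $B=11$ | $(\ell/m)^{26}$ |

The remaining case $B<\sqrt2$ is trivial. Any two examples then satisfy $\langle z,z'\rangle\ge2/B^2-1>0$, so one machine with a nonempty subsample makes no errors.

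The usual budget is $T=\ell/m$, at which the machines together process about $\ell$ examples. Under the assumptions of theorems 2.1 and 3.1, the worst-case error is then of order $\ell^{-1}(\ell/m)^{1-1/\kappa}$. Splitting the data thus costs only a constant factor when $B<3$, and at least a factor of order $\sqrt{\ell/m}$ when $B\ge3$.

For large $B$, even a modest gain is expensive. If $T\le2^{B^2/9}$, the bound (8) is at least $B^2/(1620\,m)$. By (5), this is within an absolute constant of what one member achieves alone.

These results do not contradict the experiments of Evgeniou et al. (2000). They show that the success of very small subsamples must come from properties of the data other than radius and margin.

## 7. Conclusions

We determined the worst-case rate at which a learned combination of subsampled SVMs approaches the single SVM on separable data. The main findings are as follows.

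1. For fixed $B\ge\sqrt2$, $C\ge3$ and $m\ge\max\{B^2,36\ln(16T)\}$, the error is of order $1/\ell+T^{-1/\kappa}/m$, with $\kappa=\lfloor(B-1)^2/4\rfloor+1$.
2. In that range, a linear SVM trained on a validation set has the same worst-case order as a nonlinear second layer that knows the distribution.
3. For large $B$, a lower bound with $\kappa$ replaced by a constant multiple of $B^2$ holds for Gaussian kernels in high dimension.
4. For hard-margin machines and known $B$, weights computed from the margins alone achieve the exponent $1/B^2$.

Several questions remain open. Our lower bounds use a dimension that grows with $\ell$, and we do not know the exact exponent in fixed dimension or for the Gaussian kernel. Our upper bounds do not cover $C<3$ or non-separable data. It would also be useful to know whether the exponent $1/\kappa$ can be attained by a rule as explicit as (9).
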